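# How Large Must a Hinge-Loss Model Be to Correct Weak Person-to-Person Sentiment?

Claude

*Autonomous unpublished manuscript*

## Abstract

West, Paskov, Leskovec and Potts (2014) predict the signs of social ties by combining a sentiment classifier with a hinge-loss Markov random field over triangles. We ask how much any other hinge-loss model could gain, allowing latent variables, squared hinges and arbitrary weights. We consider a complete network of $n$ people that obeys balance or status theory exactly. Each person shares text with about $n^\alpha$ random others, where $0<\alpha<1$. The classifier is right with probability $(1+\varepsilon)/2$, and the text enters the model only through linear edge costs.

Let $L=\lceil 1/(2\alpha)\rceil$, where $1/(2\alpha)$ is not an integer, and let $\varepsilon$ lie between a small negative power of $n$ and a small constant. We require the unrounded prediction to have mean error at most $\varepsilon$, both overall and on the edges with text. Under balance theory, the least number of hinge terms that achieves this is $n^{\Theta(\varepsilon^{-2L})}$. Under status theory, the same holds up to a factor polylogarithmic in $1/\varepsilon$ in the exponent. The lower bounds need no complexity assumption.

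## 1 Introduction

A classifier that reads what one person writes about another will sometimes get the polarity wrong. The surrounding network can expose such mistakes, because opinions tend to follow factions or a hierarchy. West et al. (2014) turn this observation into an optimization problem, TRIANGLE BALANCE. They show that it is NP-hard and relax it to a *hinge-loss Markov random field* (HL-MRF), which improves on text alone in Wikipedia and Congressional data.

Their framework invites extension. One can add terms for larger motifs, introduce latent variables for faction or rank, and learn better weights. Inference remains convex, and its cost grows with the number of hinge terms. This raises the question of how weak a classifier can be corrected within a given budget of terms.

We answer this question for networks that follow either theory exactly and have text on a sparse random set of pairs (Sec. 3). With $n^\alpha$ texts per person and $n^{\Theta(k)}$ terms, the critical bias of the classifier is of order
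$$k^{-1/(2L)},\qquad L=\lceil 1/(2\alpha)\rceil .$$
This holds for $k$ up to a small power of $n$ and for non-integer $1/(2\alpha)$. It is tight up to a constant for balance and up to a factor $O(\log^2k)$ for status. Above the critical bias, an explicit model recovers factions exactly and ranks almost exactly (Sec. 4). Below it, every model of that size whose network terms are fixed before the text is seen makes errors of at least that order in its unrounded output (Sec. 5).

In particular, no polynomial budget suffices for error $\varepsilon$ as the bias $\varepsilon$ tends to zero. More text helps in steps. For balance, the exponent of $n$ is of order $\varepsilon^{-2}$ when $\alpha>1/2$, of order $\varepsilon^{-4}$ when $1/4<\alpha<1/2$, of order $\varepsilon^{-6}$ when $1/6<\alpha<1/4$, and so on.

## 2 Background and related work

### 2.1 Signed networks and recovery

A complete signed network is *balanced* when it splits into two factions, with positive edges inside and negative edges across (Cartwright and Harary, 1956). Under *status theory*, an edge is positive when it points to a person of higher rank (Leskovec et al., 2010). Bach et al. (2013) used HL-MRFs for sign prediction, and West et al. (2014) added text.

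Recovering factions from noisy signs is known as the censored block model. For fixed bias, semidefinite programming solves it at logarithmic degree (Abbe et al., 2014). Our lower bound therefore reflects the form of hinge-loss models, since the data carry ample information. Del Pia et al. (2020) give recovery and non-recovery conditions for one particular linear program, the metric relaxation, in the stochastic block model.

### 2.2 Local relaxations

Level $k$ of the Sherali–Adams hierarchy asks for consistent distributions on all sets of $k$ vertices. Charikar et al. (2009) prove gaps for it by rounding a locally positive semidefinite matrix built from short paths. We use their template, with a kernel and an analysis that give the exact exponent at polynomial degree.

O'Donnell and Schramm (2019) show that local constraints can certify spectral bounds. Their certificates, spiders with $k$ legs of length $L$, are the origin of the rate $k^{-1/(2L)}$, and Lemma 4 below is a weighted form of their idea. They leave open whether spiders are the best choice. Proposition 5 shows that, on random signs, no linear program of size $n^k$ improves on this rate by more than a constant factor.

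### 2.3 Lower bounds for all linear programs

Yannakakis (1991) related the size of linear programs to nonnegative factorizations. Chan et al. (2016) and Kothari et al. (2017) transfer Sherali–Adams gaps to all linear programs by approximating nonnegative functions with combinations of juntas. Lemma 8 follows this strategy. Their hard instances hide a small problem among unused variables, so they do not describe typical inputs.

Brown-Cohen and Raghavendra (2020) do treat random instances, also using hypercontractivity. Their theorem needs predicates that support a pairwise uniform distribution, which excludes nontrivial constraints on two people. The recent exponential bounds of Kothari and Lin (2026) and Pelleriti and Pokutta (2026) concern worst-case approximation and do not address this recovery problem.

To our knowledge, no matching bounds on size were known for recovering factions or ranks from noisy pairwise signs. Our lower bound also covers models that are not relaxations at all, as may happen when weights are learned.

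## 3 Model

### 3.1 Desiderata

We want a setting in which the social theory is exactly right, so that failure can be attributed to inference. We also want to leave the designer free to choose any network terms. The one restriction, shared with West et al., is that text acts only through edge costs.

### 3.2 Problem formulation

**Networks.** Let $V=\{1,\dots,n\}$, and let $E$ contain all pairs $uv$ with $u<v$. The true signs $z^*\in\{\pm1\}^E$ follow one of two theories.

- *Balance:* $z^*_{uv}=s_us_v$, with independent uniform $s_v\in\{\pm1\}$.
- *Status:* $z^*_{uv}=\operatorname{sgn}(s_v-s_u)$, with independent uniform $s_v\in[0,1)$.

**Text.** Fix $\alpha\in(0,1)$, and put $\Delta=n^\alpha$ and $p=\Delta/n$. Each edge carries text independently with probability $p$, and these edges form the graph $G$. Independently for each $e\in G$, the classifier outputs $W_e=z^*_e$ with probability $(1+\varepsilon)/2$, and $W_e=-z^*_e$ otherwise. Off $G$ we set $W_e=0$. No true sign is observed.

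**Hinge-loss models.** An HL-MRF of *size* $R$ has signs $z\in[-1,1]^E$, any number of real latent variables $\psi$, and a network cost
$$\Phi(z,\psi)=\sum_{i=1}^R w_i\max\{0,A_i(z,\psi)\}^{d_i}.$$
Here $A_i$ is affine, $d_i\in\{1,2\}$ and $w_i\in(0,\infty]$. An infinite weight means the hard constraint $A_i\le0$. The function $\Phi$ may depend on the theory and on $n,\alpha,\varepsilon$, but not on $G$ or $W$. A *MAP state* is the $z$-part of a finite-valued minimizer of the energy
$$\Phi(z,\psi)-\langle W,z\rangle. \tag{1}$$

Up to scale and an additive constant, the second term is the edge cost in Eq. 2 of West et al., with $z=2x-1$, $\lambda_0=\lambda_1$ and $p_e=(1+\varepsilon W_e)/2$. Their triangle cost has size $O(n^3)$. Their hinged edge cost (Eq. 3) lies below the linear one and equals it at binary signs. A model that has the truth as a MAP state under the hinged cost therefore also has it under (1).

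**Metrics.** For $F\subseteq E$, the mean error is
$$\operatorname{err}_F(z)=\frac1{2|F|}\sum_{e\in F}|z_e-z^*_e|.$$

### 3.3 Size complexity

Put $L=\lceil1/(2\alpha)\rceil$ and $\delta_k=k^{-1/(2L)}$. All constants, including those in $O(\cdot)$, depend only on $\alpha$. Throughout, $n$ is sufficiently large.

**Theorem 1.** *There are $c,\kappa>0$ such that the following holds under either theory, for $2\le k\le n^\kappa$ and $\varepsilon\le c\delta_k$. For every HL-MRF of size at most $n^k$, with probability $1-o(1)$, every MAP state has*
$$\operatorname{err}_E(z)>1/10\quad\text{or}\quad\operatorname{err}_G(z)>c\delta_k .$$

**Theorem 2.** *Suppose $1/(2\alpha)$ is not an integer. There are $C,\kappa>0$ such that, for each theory and each $2\le k\le n^\kappa$, an explicit HL-MRF of size at most $n^{Ck}$ satisfies the following with probability $1-o(1)$.*

*(a) Under balance, if $\varepsilon\ge C\delta_k$, its unique MAP state is $z^*$.*

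*(b) Under status, if $\varepsilon\ge C\delta_k\log^2k$, all its MAP states have $\operatorname{err}_E,\operatorname{err}_G\le C/k$.*

Call a model *accurate* if, with probability at least $1/2$, it has a MAP state with both errors at most $\varepsilon$. Solving for $k$ in the two theorems gives the following.

**Corollary 3.** *Suppose $1/(2\alpha)$ is not an integer. There is $c_0>0$ such that, for $n^{-c_0}\le\varepsilon\le c_0$, the least size of an accurate HL-MRF under balance is $n^{\Theta(\varepsilon^{-2L})}$. Under status it lies between $n^{\Omega(\varepsilon^{-2L})}$ and $n^{O(\varepsilon^{-2L}\log^{4L}(1/\varepsilon))}$.*

### 3.4 A model with latent labels

The models of Theorem 2 are Sherali–Adams relaxations. Each person $u$ has a label $\pi_u$. The latent variables specify a distribution on the labelings of each set of at most $k+1$ people, and hard constraints make these distributions agree on intersections. We write $\tilde{\mathbb E}$ and $\tilde{\mathbb P}$ for the resulting local expectations and probabilities.

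**Balance.** The labels are $\pm1$, and we require $z_{uv}=\tilde{\mathbb E}[\pi_u\pi_v]$.

**Status.** The labels are $1,\dots,t$, where $t$ is the power of two in $[k,2k)$. We require $z_{uv}=\tilde{\mathbb E}\operatorname{sgn}(\pi_v-\pi_u)$, with $\operatorname{sgn}0=0$. Fix sizes $n_b\in\{\lfloor n/t\rfloor,\lceil n/t\rceil\}$ that sum to $n$. For all $u,a,b$ we also require
$$\sum_{v\in V}\tilde{\mathbb P}(\pi_u=a,\ \pi_v=b)=n_b\,\tilde{\mathbb P}(\pi_u=a). \tag{2}$$

Both models have size $n^{O(k)}$, and their feasible sets are nonempty and compact.

## 4 What large models achieve

We prove Theorem 2. Write $\delta=\delta_k$. The hypothesis on $\alpha$ means that $\alpha L>1/2$.

### 4.1 Controlling the noise

Condition on $z^*$. Under status, divide $V$ by rank into *blocks* of sizes $n_1,\dots,n_t$. Under balance, use the single block $V$ and read $t=1$ below.

Let $N=W-\varepsilon pz^*$. We view $N$ as a matrix with zero diagonal, symmetric under balance and antisymmetric under status. Its entries above the diagonal are independent and centered, bounded by $2$, and of variance at most $p$.

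For small $\kappa$, the following hold with probability $1-o(1)$, for every vertex $u$ and block $B$:
$$\|N\|=O(\sqrt{\Delta\ln n}),\qquad \deg_G(u,B)\le2p|B|,\qquad \Big|\sum_{v\in B}N_{uv}\Big|\le\frac{\delta\Delta}{t}. \tag{3}$$
The first bound follows from the matrix Bernstein inequality (Tropp, 2012), which here gives $\mathbb P(\|N\|\ge x)\le2n\exp(-x^2/(2\Delta+4x/3))$. The others follow from the scalar inequality, since $\delta^2\Delta/t\ge n^{\Omega(1)}$. We assume (3) and $|G|\ge n\Delta/4$.

**Lemma 4.** *Let $U,U'$ be nonempty unions of blocks, and fix a vertex $o$. For $u\in U$ let $f_u$ be a function of $(\pi_u,\pi_o)$, and for $v\in U'$ let $g_v$ be a function of $(\pi_v,\pi_o)$. At every feasible point,*
$$\Big|\sum_{u\in U,\,v\in U'}N_{uv}\tilde{\mathbb E}[f_ug_v]\Big|\le O(\delta p)\Big(|U|\sum_u\tilde{\mathbb E}f_u^2+|U'|\sum_v\tilde{\mathbb E}g_v^2\Big).$$

*Proof.* Index matrices by the disjoint union of $U$ and $U'$. Let $\Gamma$ be the second-moment matrix of the functions $\sqrt{|U|}f_u$ and $\sqrt{|U'|}g_v$. Its principal submatrices of order at most $k$ are positive semidefinite. Let $X$ be the symmetric bipartite matrix with entries $\pm N_{uv}/(\delta p\sqrt{|U||U'|})$. It suffices to show that $\operatorname{tr}(X\Gamma)\le O(\operatorname{tr}\Gamma)$ for either overall sign.

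Let $\nu$ be the vector equal to $|U|^{-1/2}$ on $U$ and $|U'|^{-1/2}$ on $U'$. By (3), $|X|\nu\le(3/\delta)\nu$, where $|X|$ is taken entrywise.

Given $w\neq0$, put $A=\sum_v|w_v|\nu_v$. Draw $k$ independent vectors, each equal to $\operatorname{sgn}(w_v)\mathbf e_v/\nu_v$ with probability $|w_v|\nu_v/A$. The form $\Gamma$ is nonnegative on their sum. Taking expectations gives
$$w^\top\Gamma w\ge-\frac{A}{k-1}\sum_v\frac{|w_v|\Gamma_{vv}}{\nu_v}.$$
Summing over the rows of a symmetric matrix $M$ with $|M|\nu\le a\nu$ yields
$$\operatorname{tr}(M^2\Gamma)\ge-\frac{a^2}{k-1}\operatorname{tr}\Gamma. \tag{4}$$

Now substitute $X$ into the identity
$$2L(1-x)=1-x^{2L}+L(1-x)^2+\sum_{j=0}^{L-2}(L-1-j)(x^j-x^{j+2})^2 .$$
Each squared matrix satisfies (4) with $a=2(3/\delta)^L=O(\sqrt k)$, so the squares contribute at least $-O(\operatorname{tr}\Gamma)$. Since $|\Gamma_{uv}|\le(\Gamma_{uu}+\Gamma_{vv})/2$,
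$$|\operatorname{tr}(X^{2L}\Gamma)|\le\sqrt{2n}\,\|X\|^{2L}\operatorname{tr}\Gamma\le O\big(kt^{2L}(\ln n)^Ln^{1/2-\alpha L}\big)\operatorname{tr}\Gamma .$$
This is at most $\operatorname{tr}\Gamma$ for small $\kappa$. Hence $\operatorname{tr}((I-X)\Gamma)\ge-O(\operatorname{tr}\Gamma)$. ∎

### 4.2 Balance

Exchanging the two labels of a person preserves the model, so we may assume $z^*=\mathbf 1$. For feasible $z$, put $d_e=1-z_e$ and $\mathcal D=\sum_ed_e$. Choose $o$ with $\sum_ud_{uo}\le2\mathcal D/n$, where $d_{oo}=0$, and let $f_u=1-\pi_u\pi_o$. Then
$$d_{uv}=\tilde{\mathbb E}[f_u+f_v-f_uf_v],\qquad\tilde{\mathbb E}f_u^2=2\tilde{\mathbb E}f_u=2d_{uo}.$$
Apply (3) to the linear terms and Lemma 4 to the products. This gives $|\langle N,d\rangle|\le O(\delta p\mathcal D)$, so
$$\langle W,z^*-z\rangle=\varepsilon p\mathcal D+\langle N,d\rangle\ge(\varepsilon-O(\delta))\,p\mathcal D .$$
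For large $C$, this is positive unless $z=z^*$. This proves (a).

### 4.3 Status

Let $a_u$ be the index of the block of $u$. The vector $z^\circ_{uv}=\operatorname{sgn}(a_v-a_u)$ is feasible, and $\|z^\circ-z^*\|_1\le n^2/t$. For a feasible point put
$$\mathcal D=\|z-z^*\|_1=\langle z^*,z^*-z\rangle,\qquad T=\frac nt\sum_u\tilde{\mathbb E}|\pi_u-a_u| .$$

**Displacement forces errors.** This step parallels an inequality of Diaconis and Graham (1977). Condition on $\pi_u=b>a_u$. By (2), the expected number of $v\ne u$ with $\pi_v\le b$ is $n_1+\dots+n_b-1$. At most $n_1+\dots+n_{a_u}-1$ people truly rank below $u$. So in expectation at least $(b-a_u)\lfloor n/t\rfloor$ people rank above $u$ but have $\pi_v\le\pi_u$. The case $b<a_u$ is symmetric. Summing over $u$ gives $T\le4\mathcal D$.

**Displacement limits the gain from noise.** We claim that
$$|\langle N,z-z^\circ\rangle|\le O(\delta pT\log^2t). \tag{5}$$
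Write $\operatorname{sgn}(\pi_v-\pi_u)-\operatorname{sgn}(a_v-a_u)=Y_{uv}-Y_{vu}+Q_{uv}$, where
$$Y_{uv}=\operatorname{sgn}(a_v-\pi_u)-\operatorname{sgn}(a_v-a_u),$$
$$Q_{uv}=\operatorname{sgn}(\pi_v-\pi_u)-\operatorname{sgn}(a_v-\pi_u)-\operatorname{sgn}(\pi_v-a_u)+\operatorname{sgn}(a_v-a_u).$$
Given $\pi_u$, the function $v\mapsto Y_{uv}$ is constant on blocks, bounded by $2$, and nonzero on at most $2|\pi_u-a_u|$ blocks. By (3), the $Y$-terms contribute at most $4\delta pT$.

The term $Q_{uv}$ vanishes if $\pi_u=a_u$ or $\pi_v=a_v$. When $\pi_u\ne a_u$, let $\omega_u$ be the shortest dyadic interval of labels that contains $a_u$ and has length at least $|\pi_u-a_u|$. Otherwise let $\omega_u=\emptyset$. For a dyadic interval $I$, let $V_I$ be the union of its blocks, and let $I^+$ extend $I$ by $|I|$ on each side. If $\omega_u=I$, then $a_u,\pi_u\in I^+$. Also,
$$\sum_u\tilde{\mathbb E}|V_{\omega_u}|\le4T. \tag{6}$$

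If $\omega_v=J$, then $Q_{uv}=0$ unless $a_u$ or $\pi_u$ lies in $J^+$. Since $N_{uv}Q_{uv}$ is symmetric in $u$ and $v$, it suffices to bound the sum of
$$Z_{IJ}=\Big|\sum_{u\in V_I,\,v\in V_J}N_{uv}\tilde{\mathbb E}[Q_{uv}1_{A_u}1_{B_v}]\Big|$$
over dyadic $I,J$ with $|J|\le|I|$ and $I^+\cap J^+\ne\emptyset$. Here $B_v$ is the event $\omega_v=J$, and $A_u$ is the event that $\omega_u=I$ and $\{a_u,\pi_u\}$ meets $J^+$.

Let $K$ range over proper dyadic intervals, with sibling $K'$. Put $\sigma_K=1$ for left siblings and $\sigma_K=-1$ for right ones. Then $\operatorname{sgn}(b-a)=\sum_K\sigma_K1_K(a)1_{K'}(b)$, so
$$Q_{uv}=\sum_K\sigma_K\big(1_K(\pi_u)-1_K(a_u)\big)\big(1_{K'}(\pi_v)-1_{K'}(a_v)\big).$$
Each label lies in $\log_2t$ of these intervals. Applying Lemma 4 for each $K$ gives
$$Z_{IJ}\le O(\delta p\log t)\Big(|V_I|\sum_u\tilde{\mathbb P}(A_u)+|V_J|\sum_v\tilde{\mathbb P}(B_v)\Big).$$
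At each scale, a label lies in $J^+$ for at most three intervals $J$, and a given $J$ is paired with at most five intervals $I$. Summing over $I,J$ and using (6) proves (5).

**Conclusion.** For large $C$, the right side of (5) is at most $\varepsilon p\mathcal D/2$. A MAP state therefore satisfies
$$0\ge\langle W,z^\circ-z\rangle\ge\varepsilon p(\mathcal D-n^2/t)-\varepsilon p\mathcal D/2 .$$
Hence $\mathcal D\le2n^2/t$ and $\operatorname{err}_E=O(1/k)$.

Let $W'$ equal $z^*$ on $G$ and $0$ elsewhere. This is the input with bias $1$, so with probability $1-o(1)$ the bounds (3) and (5) also hold for $W'-pz^*$. Thus $\langle W',z^\circ-z\rangle\le2p\mathcal D$. By (3), only $O(pn^2/t)$ edges of $G$ lie inside blocks. It follows that
$$2|G|\operatorname{err}_G(z)=\langle W',z^*-z\rangle=O(n\Delta/t),$$
which proves (b). ∎

## 5 What small models cannot achieve

A polytope has *size* at most $R$ if it is a projection of a polyhedron defined by $R$ inequalities. For $y\in\{\pm1\}^V$, write $z^y_{uv}=y_uy_v$. Let $W^0$ have independent uniform signs on $G$ and vanish elsewhere. The main step is to show that a small polytope that comes near many balanced networks must also fit pure noise.

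**Proposition 5.** *There are $c',\kappa'>0$ such that the following holds for $1\le k\le n^{\kappa'}$. Let $P\subseteq[-1,1]^E$ be a fixed polytope of size at most $n^k$. Suppose that, for at least an $n^{-\kappa'}$ fraction of all $y$, some $\zeta(y)\in P$ has $\langle\zeta(y),z^y\rangle\ge|E|/4$. Then, with probability at least $1-n^{-\kappa'}$,*
$$\max_{z\in P}\langle W^0,z\rangle>c'\delta_kn\Delta .$$

### 5.1 Local distributions that fit the noise

Put
$$r=\max\{1,2L-2\},\qquad\beta=1-\alpha r>0,\qquad q=n^{-\beta/3},\qquad\ell=\lceil200k/\beta\rceil .$$
Fix $\lambda\in(1-1/r,\,1-\alpha)$ and a small constant $\gamma>0$. We take $\kappa'$ small compared with $\beta$ and $\gamma$. Call $G$ *good* if:

- **(G1)** at most $n^{-\beta/2}n\Delta$ edges lie on cycles of length at most $r+1$;
- **(G2)** every subgraph with $v\le n^\gamma$ vertices has at most $v/\lambda$ edges.

The expected count in (G1) is at most $r\Delta^{r+1}=rn^{-\beta}n\Delta$. The probability that (G2) fails is at most $\sum_{v\le n^\gamma}n^v(v^2p)^{v/\lambda}$, and $(1-\alpha)/\lambda>1$. For small $\gamma$, the graph is therefore good with probability $1-O(n^{-\gamma})$.

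If $G$ is good, obtain $H$ by deleting the edges in (G1). Otherwise let $H$ have no edges. For a path $\varpi$, let $|\varpi|$ be its length and $W^0(\varpi)$ the product of its signs. With $\rho=c_1\ell^{-1/(2L)}$, define
$$K_{uv}=\sum_{\varpi}\frac{\rho^{|\varpi|}\,W^0(\varpi)}{|\varpi|+1},$$
where the sum is over simple paths in $H$ from $u$ to $v$ of length at most $r$. Then $K_{uu}=1$, and $K_{uv}=\rho W^0_{uv}/2$ for $uv\in H$.

**Lemma 6.** *If the constant $c_1>0$ is small enough, then for all signs $W^0$, every principal submatrix of $K$ of order at most $\ell$ is positive semidefinite.*

The proof is in Appendix A. For $|S|\le\ell$, let $y_S$ be the vector of signs of a centered Gaussian with covariance $K|_S$. These distributions are consistent. Put $\chi_S(y)=\prod_{v\in S}y_v$. Let $m_S$ be its local expectation, with $m_S=0$ for $|S|>\ell$. For any function $b=\sum_S\hat b(S)\chi_S$, define
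$$\tilde{\mathbb E}b=\sum_S\hat b(S)\,m_S .$$

Call a set *linked* if each of its vertices is within distance $r$ in $G$ of another of its vertices. The construction has three properties.

- **(P1)** For $e\in H$, we have $W^0_em_e=\frac2\pi\arcsin\frac\rho2\ge\rho/\pi$.
- **(P2)** If $S$ is not linked, then $m_S=0$, because one Gaussian coordinate is independent of the rest.
- **(P3)** *Switching* by $x\in\{\pm1\}^V$, which replaces $W^0_{uv}$ by $x_ux_vW^0_{uv}$, multiplies $m_S$ by $\chi_S(x)$. It preserves the law of $W^0$ given $G$. In particular, the $m_S$ are orthogonal given $G$.

The next two lemmas are proved in Appendix B.

**Lemma 7.** *A fixed set $U$ with $|U|\le2\ell$ is linked with probability at most $q^{|U|}$.*

**Lemma 8.** *For every fixed $b:\{\pm1\}^V\to[0,1]$, the negative part of $\tilde{\mathbb E}b$ has expectation at most $n^{-\beta\ell/40}\le n^{-5k}$.*

### 5.2 Proof of Proposition 5

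Let $Y$ be the set of $y$ in the hypothesis, and let $\mu\ge n^{-\kappa'}$ be its density. Set $\zeta=0$ off $Y$. With $M=\rho n\Delta/120$, define
$$g(y)=M1_Y(y)-\langle W^0,\zeta(y)\rangle .$$

**If the maximum is at most $M$, then $\tilde{\mathbb E}g\ge-1$ outside a rare event.** Lift each $\zeta(y)$, $y\in Y$, to the polyhedron. The slack of each inequality defines a nonnegative function on $Y$, which we extend by zero. Discard those that vanish identically, scale the others to have maximum $1$, and add $1_Y$. This gives at most $n^k+1$ fixed functions $b_i$.

If $\max_P\langle W^0,z\rangle\le M$, linear programming duality gives $g=\sum_ia_ib_i$ with $a_i\ge0$. Evaluating at a point where $b_i=1$ shows that $a_i\le\max g\le n^2$. By Lemma 8 and Markov's inequality, the negative parts of the $\tilde{\mathbb E}b_i$ sum to at most $n^{-2}$, except with probability at most $2n^{-2}$. Outside that event, $\tilde{\mathbb E}g\ge-1$.

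**Typically $\tilde{\mathbb E}g<-1$.** Expand
$$\sum_eW^0_e\,\tilde{\mathbb E}\zeta_e=\sum_eW^0_e\hat\zeta_e(\emptyset)+\sum_{e\in G}W^0_em_e\hat\zeta_e(e)+\sum_eW^0_e\sum_{S\ne\emptyset,e}\hat\zeta_e(S)m_S .$$

The first sum has second moment at most $n\Delta$.

On good graphs, (P1) shows that the second sum is within $2n^{-\beta/2}n\Delta$ of $\frac2\pi\arcsin\frac\rho2\cdot\sum_{e\in G}\hat\zeta_e(e)$. The sum $\sum_{e\in G}\hat\zeta_e(e)$ has variance at most $n\Delta$ and mean
$$p\,\mathbb E_y\langle\zeta(y),z^y\rangle\ge\mu n\Delta/9 .$$

For the third sum, condition on $e\in G$. A linked set $S\ne\emptyset,e$ contains a vertex outside $e$; fix one such vertex $v$. Some path of length at most $r$ joins $v$ to $(S\cup e)\setminus\{v\}$ without using the edge $e$. For $|S|\le\ell$, this has probability at most $(\ell+1)rn^{-\beta}\le q$. By (P2), (P3) and Parseval's identity, the inner sum has conditional second moment at most $q$. The third sum thus has expected absolute value at most $\sqrt q\,n\Delta$. Likewise, Lemma 7 gives $\mathbb E(\tilde{\mathbb E}1_Y-\mu)^2\le q$.

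For small $\kappa'$ we have $n^{-\beta/12}=o(\mu\rho)$. By Markov's inequality, with probability $1-O(n^{-\gamma}+n^{-\beta/12})$,
$$\sum_eW^0_e\,\tilde{\mathbb E}\zeta_e\ge\mu\rho n\Delta/30\qquad\text{and}\qquad\tilde{\mathbb E}1_Y\le2\mu .$$
Then $\tilde{\mathbb E}g\le-\mu\rho n\Delta/60<-1$. So the maximum exceeds $M=\Omega(\delta_kn\Delta)$ with the stated probability. ∎

### 5.3 Proof of Theorem 1

Take $\kappa=\kappa'/2$ and $\eta=3c\delta_k$, and let the model have size $R\le n^k$.

**From hinges to polytopes.** Let $\mathcal M$ be the set of all minimizers $(z,\psi)$ over all inputs with $|G|\le n\Delta$. We may assume that it is nonempty. Comparing energies shows that $\Phi$ varies by at most $2n\Delta$ on $\mathcal M$. Cover its range by at most $3/\eta$ intervals $[\tau,\tau+\eta n\Delta]$.

Write each squared hinge of finite weight as $h_i^2$, with $h_i=\sqrt{w_i}\max\{0,A_i\}$. Fix one point of $\mathcal M$ and its input, and let $h_i^0$ be the values there. Under that input, any other point of $\mathcal M$ has energy at most $4n\Delta$ above the minimum. The midpoint of the two has energy at most their average minus $\frac14\sum_i(h_i-h_i^0)^2$. Hence $|h_i-h_i^0|\le\sqrt{8n\Delta}\le3n$ on $\mathcal M$.

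For each such hinge, introduce a variable $h_i'\ge\sqrt{w_i}A_i$ confined to $[h_i^0-3n,h_i^0+3n]\cap[0,\infty)$. Replace $h_i^2$ by the piecewise linear interpolant of $(h_i')^2$ on $6nR$ equal pieces. The interpolant exceeds the square by at most $1/(4R^2)$. Keep the other terms and the constraints, and bound the resulting total cost by $\tau+\eta n\Delta+1$.

Projecting to $z$ gives a fixed polytope $P_\tau$ of size $O(nR^2+n^2)\le n^{5k}$. It contains the $z$-part of every point of $\mathcal M$ with $\Phi\le\tau+\eta n\Delta$. Each of its points has network cost at most $\tau+\eta n\Delta+1$ for some $\psi$.

**What success implies.** Couple $W$ and $W^0$ by overwriting each sign of $W^0$ with the true sign independently with probability $\varepsilon$. With probability $1-o(1)$,
$$|G|\le n\Delta,\qquad\|W-W^0\|_1\le\eta n\Delta,\qquad\langle W,z^*\rangle\le c\delta_kn\Delta .$$
Suppose that these hold and that a MAP state $z$ has $\operatorname{err}_E\le1/10$ and $\operatorname{err}_G\le c\delta_k$. Then $\langle W,z\rangle\le\eta n\Delta$. Let $\tau$ index the interval containing its network cost. By optimality, every $z'\in P_\tau$ has $\langle W,z'\rangle\le2\eta n\Delta+1$, and so $\langle W^0,z'\rangle\le4\eta n\Delta$. For small $c$, both of the following events then occur:

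- $\mathcal A_\tau$: some point of $P_\tau$ is within $\ell_1$-distance $|E|/5$ of $z^*$;
- $\mathcal B_\tau$: $\max_{z'\in P_\tau}\langle W^0,z'\rangle\le c'\delta_{5k}n\Delta$.

It suffices to show that, for each $\tau$, one of these events has probability at most $2n^{-\kappa'}$. A union bound over the $O(\sqrt k)$ values of $\tau$ then finishes the proof. So assume $\mathbb P(\mathcal A_\tau)>2n^{-\kappa'}$.

**Balance.** Proposition 5 applies directly to $P_\tau$ and bounds $\mathbb P(\mathcal B_\tau)$.

**Status.** Let $y_v=\pm1$ record which half of $[0,1)$ contains $s_v$, and let $s'_v=2s_v\bmod1$. Then $y$ is uniform and independent of $s'$. Put $a_{uv}=\operatorname{sgn}(s'_v-s'_u)$.

The product $z^*_{uv}a_{uv}y_uy_v$ equals $1$ when $y_u=y_v$, and it has mean zero otherwise. So $\langle z^*,a\circ z^y\rangle$, where $\circ$ is the entrywise product, has mean $|E|/2$ and variance $O(n^3)$. It is at least $0.45|E|$ with probability $1-O(1/n)$.

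We can therefore fix $s'$ so that this bound and $\mathcal A_\tau$ both hold for at least an $n^{-\kappa'}$ fraction of $y$. The polytope $a\circ P_\tau$ then satisfies the hypothesis of Proposition 5, because $0.45-0.2=1/4$. Since $a\circ W^0$ has the same law as $W^0$, we get $\mathbb P(\mathcal B_\tau)\le n^{-\kappa'}$. ∎

## 6 Discussion

In this setting, consistent local distributions over faction labels are an optimal use of hinge terms, up to a constant in the exponent. Local distributions over ranks are optimal up to logarithms in the exponent. No other choice of motifs, latent variables or learned weights changes the power of $1/\varepsilon$. That power depends only on the amount of text.

Several questions remain. We do not know whether the logarithmic gap for status is real. When $1/(2\alpha)$ is an integer, Theorem 1 holds but we have no matching upper bound. The lower bound concerns the MAP values themselves, so it does not exclude recovering signs from them by thresholding or further computation. It also does not cover network terms chosen after seeing which pairs carry text.

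## Appendix A: Proof of Lemma 6

We may assume that $G$ is good, since otherwise $K=I$. Call a path *short* if its length is at most $r$. Put $D=2/(\lambda-1+1/r)$.

**Short paths span few edges.** Let $T\subseteq V$ satisfy $(D+1)|T|+r\le n^\gamma$. We claim that the short paths with both ends in $T$ together use at most $D|T|/2$ edges.

Start from $T$ and add these paths one at a time. A path that adds $j\ge1$ vertices adds at least $j+1$ edges, and $j\le r-1$. The numbers $v$ of vertices and $e$ of edges therefore always satisfy $v\le|T|+(1-1/r)e$. While $v\le n^\gamma$, (G2) gives $\lambda e\le v$, so $e\le D|T|/2$ and $v\le(D+1)|T|$. The next path cannot take $v$ above $n^\gamma$, and the claim follows.

**An ordering.** Fix $S$ with $|S|\le\ell$. Let $F$ be the union of $S$ and the short paths of $H$ with both ends in $S$. It has $O(\ell)$ vertices, so the claim applies to every $T\subseteq V(F)$.

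Starting from $T=V(F)$, repeatedly choose a vertex of $T$ that meets at most $D$ of the edges in the claim, place it last among $T$, and remove it. In the resulting order, each vertex has at most $D$ edges that begin a short path to an earlier vertex. This is a variant of the admissibility orderings of sparse graph theory (see Dvořák, 2013).

Call a short path in $F$ *descending* if its final vertex is its earliest. Every step of such a path uses one of the $D$ edges just described. So at most $D^a$ descending paths of length $a$ start at any vertex.

**Splitting paths.** Let $w$ be supported on $S$. Give a path $\varpi$ that starts at $x$ the value $\rho^{|\varpi|}W^0(\varpi)w_x$. Let $f_a(v)$ be the total value of the descending paths of length $a$ that end at $v$. Let $h_a(u,v)$ be the total value of those with last step $u\to v$, and set $h_0=0$.

Cutting a short path at its earliest vertex gives two descending paths with a common end and no common last step. Conversely, any such pair of total length at most $r$ joins into a non-backtracking walk. That walk is a path, because $H$ has no short cycles. Hence
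$$w^\top Kw=\sum_{a+b\le r}\frac{\langle f_a,f_b\rangle-\langle h_a,h_b\rangle}{a+b+1}. \tag{7}$$

Put $\mathcal N^2=\sum_{a<L}\|f_a\|^2$, which is at least $\|w\|^2$, and assume $c_1D\le1/4$. For $a\ge L$,
$$\|f_a\|\le(\rho D)^a\|w\|_1\le(\rho D)^L\sqrt\ell\,\mathcal N\le c_1D\,\mathcal N. \tag{8}$$

To bound $h_a$, call a short path $\sigma=(\sigma_0,\dots,\sigma_j)$, $j\ge1$, a *drop* if $\sigma_j$ is its earliest vertex and $\sigma_0$ its second earliest. Cut a descending path at its second earliest vertex. The same bijection argument gives
$$h_a(u,v)=\sum_{j=1}^a\rho^j\sum_\sigma W^0(\sigma)\big[f_{a-j}(\sigma_0)-h_{a-j}(\sigma_1,\sigma_0)\big],$$
where $\sigma$ ranges over drops of length $j$ with last step $u\to v$.

There are at most $D^{j-1}$ such drops, since the rest of the drop, reversed, descends from $u$. At most $D^j$ drops of length $j$ start at a given vertex. By Cauchy–Schwarz,
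$$\|h_a\|\le\sum_{j=1}^a(\rho D)^j\big(\|f_{a-j}\|+\|h_{a-j}\|\big).$$
Every $\|f_a\|$ is at most $\mathcal N$, so induction gives $\|h_a\|\le3c_1D\,\mathcal N$.

Since $2L-2\le r$, the sum (7) includes $\langle f_a,f_b\rangle$ for all $a,b<L$. These terms total at least $\lambda_L\mathcal N^2$, where $\lambda_L>0$ is the least eigenvalue of the $L\times L$ Hilbert matrix $(1/(a+b+1))$. By (8) and the bound on $h_a$, the remaining terms are $O(c_1\mathcal N^2)$. So $w^\top Kw\ge0$ for small $c_1$. ∎

## Appendix B: Proofs of Lemmas 7 and 8

### B.1 Proof of Lemma 7

Suppose $U$ is linked. Grow a subgraph $F$, starting with vertex set $U$ and no edges. At each step, take the first $v\in U$ that meets no edge of $F$, and add a shortest path in $G$ from $v$ to $V(F)\setminus\{v\}$.

This path has length at most $r$, and its edges and inner vertices are new. It meets at most two vertices of $U$, so we can take $\lceil|U|/2\rceil$ steps. Throughout, $|V(F)|\le r|U|$. A union bound over the possible paths gives probability at most
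$$\Big(r|U|\sum_{j=1}^rn^{j-1}p^j\Big)^{\lceil|U|/2\rceil}\le(2\ell r^2n^{-\beta})^{|U|/2}\le q^{|U|}.\qquad∎$$

### B.2 Proof of Lemma 8

We use two forms of hypercontractivity on the uniform cube (O'Donnell, 2014, Ch. 9). For $Q\ge2$, the degree-$j$ part $f^{=j}$ of any function $f$ satisfies
$$\|f^{=j}\|_Q\le Q^{j/2}\|f^{=j}\|_2,\qquad\|f^{=j}\|_2\le Q^{j/2}\|f\|_{Q/(Q-1)}. \tag{9}$$
Put $Q=\ell\ln n$, $\theta=\sqrt q$ and $j_0=\lfloor\ell/2\rfloor$. For small $\kappa'$ we have $Q\sqrt\theta\le1/10$.

**A random decision tree.** A node is an assignment $\sigma$ to a set $J\subseteq V$, and the root has $J=\emptyset$. Let $1_\sigma$ be the indicator of its subcube and $b_\sigma$ the restriction of $b$. For nonempty $S\subseteq V\setminus J$, put
$$\nu_\sigma(S)=\hat b_\sigma(S)^2\big/\|b_\sigma^{=|S|}\|_2^2,$$
with $0/0=0$. These weights do not depend on $G$.

If $|J|\ge j_0$, the node is a *long leaf*. Otherwise it is a *quiet leaf* if
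$$\sum_{|S|=j,\ J\cup S\text{ linked}}\nu_\sigma(S)\le\theta^j\qquad\text{for all }1\le j\le\ell. \tag{10}$$
At any other node, take the least $j$ that violates (10). Sample a set $S$ from that sum with probability proportional to $\nu_\sigma(S)$, and branch on all assignments to $S$.

Every set $J$ in the tree is linked and has size at most $2\ell$. Given $G$, the tree is independent of the signs. We have $\tilde{\mathbb E}b=\sum_\sigma\tilde{\mathbb E}[1_\sigma b]$, summed over the leaves.

**Long leaves are rare.** Consider a possible branch $(S_1,\sigma_1,\dots,S_i,\sigma_i)$ that assigns $u$ variables in total. It can occur only if $\bigcup_aS_a$ is linked. Given $G$, it then occurs with probability at most $\theta^{-u}$ times the product of its weights $\nu$. By Lemma 7, its overall probability is at most $(q/\theta)^u=\theta^u$ times that product.

For a fixed sequence of set sizes, these products sum to at most $2^u$ over all sets and assignments. There are at most $2^u$ such sequences. The expected number of long leaves is therefore at most
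$$\sum_{u\ge j_0}(4\theta)^u\le2(4\theta)^{j_0}.$$
Given $G$ and the tree, (P3) shows that each leaf has $\mathbb E|\tilde{\mathbb E}[1_\sigma b]|\le\|1_\sigma b\|_2\le1$.

**Quiet leaves are almost nonnegative.** Fix $G$, the tree, a quiet leaf and the signs. For $S\subseteq V\setminus J$, put
$$t_S=\tilde{\mathbb E}[1_\sigma\chi_S]=2^{-|J|}\sum_{T\subseteq J}\chi_T(\sigma)\,m_{T\cup S}.$$
Always $|t_S|\le1$. Since $J$ is linked, (P2) gives $t_S=0$ unless $|S|\le\ell$ and $J\cup S$ is linked. If $|S|\le j_0$, then $|J\cup S|\le\ell$, so $t_S$ is a true expectation and $|t_S|\le t_\emptyset$.

Now switch by $x$, uniform on $V\setminus J$ and equal to $1$ on $J$. By (P3), it suffices to bound the average negative part over $x$. With $\mu=\mathbb Eb_\sigma$, the contribution of the leaf becomes
$$t_\emptyset\mu+\sum_{j=1}^\ell X_j,\qquad X_j=\sum_{|S|=j}\hat b_\sigma(S)\,t_S\,\chi_S(x).$$
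If $\mu<n^{-\ell}$, then $\|\sum_jX_j\|_2\le\|b_\sigma\|_2\le n^{-\ell/2}$.

Suppose instead that $\mu\ge n^{-\ell}=e^{-Q}$. By (10), $\|\sum_{j>j_0}X_j\|_2\le\theta^{j_0/2}$. By (9),
$$\|b_\sigma^{=j}\|_2\le Q^{j/2}\mu^{1-1/Q}\le eQ^{j/2}\mu .$$
Combining this with (9) and (10), the sum $X=\sum_{j\le j_0}X_j$ satisfies
$$\|X\|_Q\le e\,t_\emptyset\mu\sum_{j\ge1}(Q\sqrt\theta)^j\le t_\emptyset\mu/e .$$
If $t_\emptyset=0$, then $X=0$. Otherwise the negative part of $t_\emptyset\mu+X$ has expectation at most
$$\mathbb E|X|^Q/(t_\emptyset\mu)^{Q-1}\le e^{-Q}=n^{-\ell}.$$
In all cases, the leaf's contribution has expected negative part at most $n^{-\ell/2}+\theta^{j_0/2}$.

**Summing.** Quiet leaves are disjoint subcubes of measure at least $2^{-j_0}$, so there are at most $2^{j_0}$ of them. The expected negative part of $\tilde{\mathbb E}b$ is thus at most
$$2^{j_0}\big(n^{-\ell/2}+\theta^{j_0/2}\big)+2(4\theta)^{j_0}.$$
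Since $\theta=n^{-\beta/6}$ and $j_0\ge\ell/3$, this is at most $n^{-\beta\ell/40}$ for large $n$. ∎
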